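# Limits of Offline Imitation With a Noisy Supplementary Dataset Under a Training Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A discriminator that recognizes the clean trajectories of a supplementary dataset turns them into extra expert data. Li, Xu, Yu and Luo (2023a) gave a condition under which the discriminator of their method WBCU does this, and introduced the noisy expert task as a test. This paper determines how much of the benefit any training procedure can obtain on that task with bounded memory and a bounded number of data reads. When a fraction $\alpha$ of the trajectories is clean, the amount of data needed scales as $1/\alpha$. We prove that memory times reads must nevertheless scale as $1/\alpha^2$. The bound is unconditional, allows samples to be reused, and survives linear separability. It is tight up to logarithms for learners that sample state-action pairs, as WBCU does. Reading whole trajectories lowers the required budget by a factor $H^2$, where $H$ is the horizon, and a second lower bound shows that this factor is optimal. The main tool is a new direct-sum theorem for the needle problem in multi-pass streams.

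## 1 Introduction

Behavioral cloning (BC) from $n$ expert trajectories has imitation gap of order $SH^2/n$ in an MDP with $S$ states and horizon $H$. No offline method does better (Rajaraman et al., 2020). A popular remedy adds $N$ cheap trajectories of mixed quality and trains a discriminator to find the good ones (Kim et al., 2022; Xu et al., 2022).

Li et al. (2023a) analyzed this idea through their algorithm WBCU and described two extremes. With a tabular discriminator, WBCU coincides with BC (their Proposition 2). With linearly separable features and an additional landscape condition, the exact minimizer of the discriminator loss separates good samples from bad ones (their Theorem 5). If a fraction $\alpha$ of the supplementary data is clean, perfect separation yields the *oracle rate* $SH^2/(n+\alpha N)$. They also proposed the *noisy expert task*, in which bad trajectories have expert states and random action labels.

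In practice the discriminator and the policy are models of fixed size, trained for a fixed number of steps. This raises two questions. **(Q1)** How close to the oracle rate can such training get, if the loss, architecture and weighting rule are chosen freely? **(Q2)** How much is lost by working with individual state-action pairs?

We answer both for the noisy expert task. Suppose that the learner has $M=mSH$ bits of memory and reads $T$ trajectories' worth of samples, counting repeats. Table 1 gives the results.

| Learner | Minimax imitation gap, capped at $H$ | Lower bound | Upper bound |
|---|---|---|---|
| Unrestricted | $\dfrac{SH^2}{n+\alpha N}$ | Proposition 1 | Proposition 1 |
| Samples pairs | $\dfrac{SH^2}{n+\alpha N}+\dfrac{SH^2}{n+\alpha^2mT}$ | Theorem 1 | Theorem 2, for $T\ge N$ |
| Reads trajectories | $\dfrac{SH^2}{n+\alpha N}+\dfrac{SH}{n+\alpha^2mTH}$ | Theorem 3 | Theorem 4, for $T=N$ |

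*Table 1: The lower bounds lose only absolute constants. The upper bounds lose logarithmic factors and hold under the conditions in their statements.*

The second row answers (Q1). A learner that samples pairs extracts the equivalent of at most order $\alpha^2mT$ expert trajectories, however many clean ones are present. When $n\ll\alpha N$, the oracle rate therefore requires $m$ times the number of epochs to be at least of order $1/\alpha$. The third row answers (Q2): trajectory access improves the budget term by exactly $H^2$.

Both lower bounds come from a problem with many hidden needles in one stream. The known bounds for one needle allow the whole memory to be spent on that needle, which would lose a factor $SH$ in Theorem 1. They also concern passes in a fixed order, whereas minibatch training resamples a finite dataset. We prove that the memory must be divided among the needles (Theorem 5), and we handle resampling by an exact reduction.

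## 2 Related Work

**Imitation with Imperfect Data.** Li et al. (2023b) develop WBCU further under the name ISW-BC. Foster et al. (2024) analyze BC with general policy classes. Sriraman et al. (2026) prove offline lower bounds for an expert whose actions are corrupted independently at each step. These results are statistical and do not account for memory. Our hard MDPs are the reset instance of Rajaraman et al. (2020) and the absorbing instance of Xu et al. (2021). Their analysis under a training budget is, to our knowledge, new.

**Memory Lower Bounds.** Raz (2016) proved a memory-sample trade-off for learning parities. The closest work to ours concerns detecting one value planted at rate $\alpha$ in a stream of length $L$. Lovett and Zhang (2023) showed that $q$ passes with $M$ bits require $\alpha^2LqM\log L\gtrsim1$. Braverman et al. (2024) removed the logarithm for domains of size at least $100L$. Garg et al. (2026) treat the detection of other planted structures. Theorem 5 concerns the recovery of many needles, with arbitrary label distributions and no logarithmic loss.

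Our proof uses a variant of the information measure of Braverman et al. (2024), the cut-and-paste property (Bar-Yossef et al., 2004), and an inequality of Jayram (2009). Tracking the information accumulated along a transcript is familiar from protocol compression (Barak et al., 2010). The new step is to measure information while all needles are present (Lemma 1).

**Sketching and Crowdsourcing.** Our algorithms use the bucket counters of heavy-hitter sketches (Charikar et al., 2002). Scoring a source by its agreement with a preliminary vote is standard in crowdsourcing, whose spammer-hammer model resembles the noisy expert task (Karger et al., 2011; Schmidt and Zdeborová, 2018).

## 3 Preliminary

**Markov Decision Process.** We consider episodic MDPs with $S\ge3$ states, $A\ge2$ actions and horizon $H$. Transitions may depend on the step, and rewards lie in $[0,1]$. The value of a Markov policy $\pi$ is $V(\pi)$. The expert $\pi^{\rm E}$ is deterministic, and the imitation gap of a learned policy $\hat\pi$ is $\mathbb E[V(\pi^{\rm E})-V(\hat\pi)]$. The learner knows neither transitions nor rewards. A *cell* is a pair $(h,s)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $C$ is a sufficiently large absolute constant.

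**Noisy Expert Task.** We use the following version of the task of Li et al. (2023a, Appendix D.1).

**Assumption 1.** The expert dataset $\mathcal D^{\rm E}$ has $n$ independent expert trajectories. The supplementary dataset $\mathcal D^{\rm S}$ is made from $N$ further independent expert trajectories. Independently, each is left *clean* with probability $\alpha\in(0,1/2]$. Otherwise it is *noisy*: all its actions are replaced by independent uniform actions.

**Training Budget.** A learner may use $\mathcal D^{\rm E}$, random bits and computation without limit. It reads $\mathcal D^{\rm S}$ one record at a time and retains $M$ bits between reads. Its update rule may depend on the number of reads so far. Its output is determined by the final memory state, $\mathcal D^{\rm E}$ and the random bits. A sampled record does not come with its index in the dataset.

- A **pair learner** receives $TH$ independent uniform draws from the $NH$ records $(h,s_h,a_h)$.
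- A **trajectory learner** either receives $T$ independent uniform draws from the $N$ trajectories, or makes $q$ passes in the same order over the first $L\le N$ trajectories. In the latter, *cyclic* mode, $T=qL$.

We write $m=M/(SH)$ and assume $m\ge1$, which is needed just to store a general deterministic policy.

WBCU trained on minibatches drawn with replacement is a pair learner. So is plain BC on the union of the datasets (NBCU). Here $M$ counts the networks, the optimizer state and the current minibatch. Any feature map chosen independently of the unknown instance is free.

## 4 Analysis of Learners That Sample State-Action Pairs

### 4.1 Baseline: No Training Budget

Without a budget, the noisy trajectories do almost no harm.

**Proposition 1.** *Under Assumption 1, every learner has worst-case imitation gap $\gtrsim\min\{H,SH^2/(n+\alpha N)\}$. If $A^{-H}\le\alpha/4$, some unrestricted learner has gap $\lesssim SH^2\log A/(n+\alpha N)$ on every instance.*

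All proofs are in the Appendix.

### 4.2 Negative Result for Pair Learners

Define
$$
R_{\rm pair}=\min\left\{H,\ \frac{SH^2}{n+\alpha N}+\frac{SH^2}{n+\alpha^2mT}\right\}.
$$

**Theorem 1.** *Under Assumption 1, for every pair learner there is an MDP with an optimal expert on which*
$$
\mathbb E[V(\pi^{\rm E})-V(\hat\pi)]\gtrsim R_{\rm pair}.
$$

The constant does not depend on $A$. For very large $A$, two equal labels in a cell almost certainly reveal the expert's action. The obstacle is that the learner cannot afford to notice the repetition.

**Remark 1 (Linear separability does not remove the bound).** Identify actions with residues modulo $A$, and take the fixed features
$$
\phi_h(s,a)=e_s\otimes\big(\cos(2\pi a/A),\ \sin(2\pi a/A),\ 1\big)\in\mathbb R^{3S}.
$$
For $x=\pi_h^{\rm E}(s)$, let block $s$ of $\bar\theta_h$ be $(\cos(2\pi x/A),\sin(2\pi x/A),-\cos(\pi/A))$. Then $\langle\bar\theta_h,\phi_h(s,a)\rangle$ is positive for $a=x$ and negative otherwise. Hence the separability assumption of Li et al. (2023a, Assumption 2) holds with probability at least $1-NH/A$. For sufficiently large $A$, Theorem 1 remains true conditionally on this event.

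### 4.3 Positive Result for Pair Learners

Let $\ell=\log(4ANH)$. One heavy-hitter sketch per cell matches Theorem 1.

**Theorem 2.** *Under Assumption 1, let $T\ge N$ and $m\ge C\ell^2$. Let $A$ be a power of two with $A\ge\min\{1/\alpha,mT/N\}$. Some pair learner has gap $\lesssim\ell^3R_{\rm pair}$ on every instance.*

**Summary.** In this range, no loss, regularizer or weighting rule for WBCU can beat a counting sketch by more than logarithmic factors in the worst case.

## 5 Analysis of Learners That Read Trajectories

### 5.1 Negative Result for Trajectory Learners

Define
$$
R_{\rm traj}=\min\left\{H,\ \frac{SH^2}{n+\alpha N}+\frac{SH}{n+\alpha^2mTH}\right\}.
$$

**Theorem 3.** *Under Assumption 1, for every trajectory learner there is an MDP with an optimal expert on which*
$$
\mathbb E[V(\pi^{\rm E})-V(\hat\pi)]\gtrsim R_{\rm traj}.
$$

The instance giving the second term has transitions that ignore the action. Its noisy trajectories are therefore actual roll-outs of the uniform policy. That term thus also applies to supplementary datasets that mix expert and random roll-outs.

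### 5.2 Positive Result for Trajectory Learners

A vote may be far too weak to identify the expert's action in one cell. Yet $H$ such votes together can decide whether a trajectory is clean, and a clean trajectory supplies exact labels.

Let $A$ and $W\le A/2$ be powers of two. Write $\chi(a)\in\{\pm1\}$ for the first bit of action $a$, and $g(a)\in[W]$ for the *group* given by its next $\log_2W$ bits.

> **Algorithm 1: Trajectory-filtered BC**
>
> 1. Read the first $\lfloor N/2\rfloor$ supplementary trajectories. For every $(h,s,j)$, sum $\chi(a_h)$ over visits with $s_h=s$ and $g(a_h)=j$.
> 2. Let $z_h(s,j)$ be the sign of this sum, breaking ties by independent fair coins. For each $(h,s,a)$ in $\mathcal D^{\rm E}$, overwrite $z_h(s,g(a))$ with $\chi(a)$.
> 3. Read the remaining trajectories. Accept one if $\sum_h\chi(a_h)z_h(s_h,g(a_h))\ge2\sqrt{H\log N}$.
> 4. In each cell, output the action from $\mathcal D^{\rm E}$ if there is one. Otherwise output the first accepted action, or an arbitrary action if there is none.

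**Theorem 4.** *Under Assumption 1, let $T=N\ge2$, $H\ge C\log N$ and $m\ge C\ell$. Let $A$ be a power of two with $A\ge\min\{1/\alpha,m\}$. For a suitable $W$, Algorithm 1 uses one pass and at most $M$ bits, and has gap $\lesssim\ell^2R_{\rm traj}$ on every instance.*

**Summary.** Suppose that expert data are negligible and the target gap is $\xi\le H/C$. A pair learner needs $MT\gtrsim S^2H^3/(\alpha^2\xi)$, and a trajectory learner needs $MT\gtrsim S^2H/(\alpha^2\xi)$. In the ranges of Theorems 2 and 4, these budgets and $N\gtrsim SH^2/(\alpha\xi)$ also suffice, up to logarithms.

## 6 Analysis of the Many-Needle Problem

There are $D$ independent *needles* $x_c\sim\mu_c$, where each $\mu_c$ is a known distribution on a finite set. Given the needles, the stream $Z_1,\dots,Z_L$ is i.i.d. Each item has one of the following hidden types.

- Type $(c,+)$, with probability $p_c^+$: the item is $(c,x_c)$.
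- Type $(c,-)$, with probability $p_c^-$: the item is a *decoy* $(c,Y)$, with a fresh $Y\sim\mu_c$.
- With the remaining probability, the item comes from a fixed distribution that does not depend on the needles.

We measure what a random variable $U$ reveals about $x\sim\mu$ by
$$
\operatorname{dep}(x;U)=\min_Q\operatorname{TV}\big(\operatorname{Law}(x,U),\ \mu\otimes Q\big).
$$

A usual direct-sum argument measures information on streams without needles. That does not suffice here, because an imitation learner need only succeed when every needle is present. The next lemma measures information near that distribution.

Consider a protocol in which players $1,\dots,k$ hold inputs $y_1,\dots,y_k$. They use private randomness and broadcast finitely many messages in a fixed speaking order. An additional player without an input is allowed. Let $\tau$ be the transcript. Under $P$, all inputs equal one $x\sim\mu$. Under $P^{(i)}$, the inputs $y_i$ and $y_{i+1}$ are replaced by independent draws from $\mu$ (only $y_k$ is replaced when $i=k$).

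**Lemma 1.** *Let $I_i(x)$ be the mutual information between $y_i$ and $\tau$ under $P^{(i)}(\cdot\mid x)$, and let $\Gamma=\sum_i\mathbb E_x\min\{1,I_i(x)\}$. Under $P$,*
$$
\operatorname{dep}(x;\tau)\le270\,\Gamma^{1/3}.
$$

The replaced inputs will be decoys in the stream. Information about decoys adds up across needles, which gives the direct sum.

**Theorem 5.** *Suppose that $p_c^+\le\kappa p_c^-$ and $p_c^-\le\beta$ for all $c$. Let $U$ be the final state of a deterministic $q$-pass algorithm with $M\ge D$ bits. Then*
$$
\sum_{c=1}^D\operatorname{dep}(x_c;U)\le520\,D^{2/3}\big(\kappa(\kappa\beta L+1)\,qM\big)^{1/3}.
$$

For example, take $p_c^+=\alpha/D$, $p_c^-=(1-\alpha)/D$ and $\alpha L\ge D$. A constant average advantage over guessing then requires $qML\gtrsim D^2/\alpha^2$.

## 7 Conclusion

On the noisy expert task, the training budget determines where a learner can lie between BC and a perfect discriminator. The required budget is quadratic in $1/\alpha$, and sampling pairs multiplies it by $H^2$.

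The effect matters when clean data are rare, so it does not conflict with the experiments of Li et al. (2023a), where two thirds of the supplementary trajectories are clean. Our lower bounds do not cover reshuffled epochs or adaptively chosen reads. For trajectory learners we prove tightness only at $T=N$. The optimal trade-off for small action sets with much larger memory remains open.

## Appendix A: Proof of Results in Section 4

For a deterministic policy $\pi$, let $\operatorname{dis}(\pi)$ be the probability that it disagrees with the expert somewhere on a fresh expert trajectory. Coupling the two roll-outs gives
$$
V(\pi^{\rm E})-V(\pi)\le H\operatorname{dis}(\pi).\tag{1}
$$
Also, $p(1-p)^n\le1/(n+1)$ for $p\in[0,1]$. So at each step, a fresh expert trajectory lies in a cell missing from $\mathcal D^{\rm E}$ with probability at most $S/(n+1)$. Any learner that copies the actions of $\mathcal D^{\rm E}$ therefore has gap at most $SH^2/(n+1)$.

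### A.1 Hard Instances

Let $K=S-2\ge S/3$. The states are $1,\dots,K$, a filler state $0$, and an absorbing state $\bot$. The initial distribution $\rho$ gives mass $p$ to each $s\in[K]$ and the remaining mass to $0$.

The expert's actions $x_{h,s}$ for $s\in[K]$ are independent and uniform. Its other actions are fixed. The reward is $1$ for taking the expert's action outside $\bot$, and $0$ otherwise. We use two families.

- **Reset family.** Outside $\bot$, the expert's action leads to a fresh state from $\rho$, and any other action leads to $\bot$. The *sites* are the $D=KH$ cells $c=(h,s)$ with $s\in[K]$, and $x_c=x_{h,s}$.
- **Absorbing family.** The state never changes. The sites are the $D=K$ states $c=s\in[K]$, and $x_c=(x_{1,s},\dots,x_{H,s})$.

In both families $V(\pi^{\rm E})=H$. The state sequences in the data are independent of $x$, and each trajectory visits a given site with probability $p$. A clean visit to $c$ has label $x_c$, and a noisy visit has an independent uniform label.

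Let $\mathrm{err}_c$ be the average of $1-\hat\pi_h(x_{h,s}\mid s)$ over the cells of site $c$. Expectations below include the draw of $x$, so each lower bound also holds for some fixed $x$.

**Lemma 2.** *Suppose $Dp\le1$ and $\sum_c\mathbb E\,\mathrm{err}_c\ge\gamma D$. The gap is at least $\gamma^2pKH^2/4$ in the reset family, and at least $\gamma pKH$ in the absorbing family.*

*Proof.* In the absorbing family the value loss is at least $pH\sum_c\mathrm{err}_c$.

In the reset family, put $e_h=p\sum_{s\in[K]}\mathrm{err}_{(h,s)}$. Since $\sum_he_h\le1$, the value loss is at least
$$
\sum_{h=1}^H\Big(1-\prod_{j\le h}(1-e_j)\Big)\ge\frac12\sum_{h=1}^H(H-h+1)e_h.
$$
The numbers $\mathbb Ee_h/(pK)$ lie in $[0,1]$ and sum to at least $\gamma H$. Their sum with weights $H-h+1$ is thus at least $\int_0^{\gamma H}t\,dt=\gamma^2H^2/2$. ∎

**Lemma 3.** *There are absolute constants $\varepsilon,\gamma\in(0,1/4]$ such that $\sum_c\mathbb E\,\mathrm{err}_c\ge\gamma D$ in both of the following situations.*

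1. *The learner is unrestricted and $p=\varepsilon/(n+D+\alpha N)$.*
2. *The learner is a pair learner on the reset family, or a trajectory learner on the absorbing family, and*
$$
p=\frac{\varepsilon}{n+D+\min\{\alpha N,\ \alpha^2TM/D\}}.
$$

*Proof.* A site is absent from $\mathcal D^{\rm E}$ with probability at least $1-np\ge1-\varepsilon$. Let $k_c$ and $k'_c$ count its clean and noisy visits in $\mathcal D^{\rm S}$.

In the two sampling modes, write $R$ for the number of records and $L$ for the number of draws. Then $L/R=T/N$, and we set $q=1$. Define $N'=N$ for an unrestricted learner, $N'=\min\{N,T\}$ in the sampling modes, and $N'=L$ in the cyclic mode.

**Case I: $\alpha pN'\le3$.** With probability at least $e^{-6}$, the learner reads no clean record of $c$. If $N'=N$, or in the cyclic mode, this follows from $(1-\alpha p)^{N'}\ge e^{-2\alpha pN'}$. Otherwise Jensen's inequality gives
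$$
\mathbb E(1-k_c/R)^L\ge(1-\alpha Np/R)^L\ge e^{-2\alpha pT}.
$$
If $c$ is also absent from $\mathcal D^{\rm E}$, then $x_c$ is uniform given all that the learner sees. Hence $\mathbb E\,\mathrm{err}_c\ge e^{-6}/4$. This case includes situation 1.

**Case II: $\alpha pN'>3$.** Now $\alpha pN>3$, so the minimum defining $p$ is its second argument. Therefore
$$
\alpha^2pTM\le\varepsilon D.\tag{2}
$$
We fix the learner's random bits and reduce to Theorem 5.

*Cyclic mode.* Call a site regular if it is absent from $\mathcal D^{\rm E}$. Condition on $\mathcal D^{\rm E}$, which determines $x_c$ at all other sites. The first $L$ trajectories form a many-needle stream on the regular sites, with uniform $\mu_c$, $\kappa=2\alpha$ and $\beta=p$.

*Sampling modes.* Call a site regular if it is absent from $\mathcal D^{\rm E}$ and
$$
1\le k_c\le20\alpha Np,\qquad1\le k'_c\le20Np,\qquad k'_c+1\ge Np/40.
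$$
Each count is zero with probability at most $e^{-3}$. Each of the other three inequalities fails with probability at most $1/20$, by Markov's inequality. For the last one we use the binomial bound $\mathbb E[1/(k'_c+1)]\le1/((1-\alpha)Np)$. So a site is regular with probability at least $1/2$.

For regular $c$, let $B_c$ be the multiset consisting of its $k'_c$ noisy labels and *one copy of $x_c$*. Let $\mu_c$ be the empirical distribution of $B_c$. Condition on $\mathcal D^{\rm E}$, all state sequences, all clean/noisy flags, all labels outside regular sites, and all $B_c$.

The elements of $B_c$ were i.i.d., independently across sites. By exchangeability, the regular needles are now independent with $x_c\sim\mu_c$. The records at $c$ consist of $B_c$ and $k_c-1$ further copies of $x_c$. Sampling with replacement therefore gives exactly a many-needle stream, with
$$
p_c^+=\frac{k_c-1}{R},\qquad p_c^-=\frac{k'_c+1}{R}.
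$$
We may take $\kappa=800\alpha$ and $\beta=21Np/R$.

*All modes.* The number of regular sites is at most $D\le M$, and $\kappa\beta L\ge1$. By (2),
$$
\kappa(\kappa\beta L+1)qM\lesssim\alpha^2pTM\le\varepsilon D.
$$
Under the conditioning, Theorem 5 gives $\sum_{c\text{ regular}}\operatorname{dep}(x_c;U)\le C\varepsilon^{1/3}D$.

The accuracy $1-\mathrm{err}_c$ is a $[0,1]$-valued function of $(x_c,U)$. Its conditional mean is at most $\operatorname{dep}(x_c;U)$ plus the best accuracy of a fixed policy against $\mu_c$.

In the cyclic mode, that best accuracy is $1/A$. In the sampling modes, it is the largest action frequency among $k'_c+1\ge2$ independent uniform actions, averaged over the cells of $c$. By convexity, the largest frequency in a sample is at most its average over two-element subsamples. Its expectation over $B_c$ is thus at most $1/2+1/(2A)\le3/4$. Regularity does not depend on the labels, so
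$$
\sum_c\mathbb E\,\mathrm{err}_c\ge\frac D2\cdot\frac14-C\varepsilon^{1/3}D\ge\frac D{16}
$$
for sufficiently small $\varepsilon$. ∎

### A.2 Proof of Proposition 1

The lower bound follows from Lemma 2 and situation 1 of Lemma 3 on the reset family.

For the upper bound, consider the deterministic policies consistent with $\mathcal D^{\rm E}$. Output one that is consistent with the most supplementary trajectories.

Fix $\pi$ with $\operatorname{dis}(\pi)=d$. A supplementary trajectory is consistent with $\pi^{\rm E}$ but not $\pi$ with probability at least $\alpha d$. The reverse has probability at most $A^{-H}d\le\alpha d/4$. Let $X$ be the consistency indicator of $\pi$ minus that of $\pi^{\rm E}$. Then $\mathbb E2^X\le1-\alpha d/4$, so $\pi$ is selected with probability at most $e^{-(n+\alpha N/4)d}$.

A union bound over the $A^{SH}$ policies, followed by integration of the tail, gives $\mathbb E\operatorname{dis}(\hat\pi)\lesssim SH\log A/(n+\alpha N)$. Apply (1). ∎

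### A.3 Proof of Theorem 1

On the reset family, Lemmas 2 and 3 give a gap of order at least
$$
\frac{KH^2}{n+KH+\min\{\alpha N,\ \alpha^2TM/(KH)\}}\gtrsim R_{\rm pair}.\qquad∎
$$

### A.4 Proof of Theorem 2

Let $q=\lfloor T/N\rfloor$, and let $W$ be the largest power of two not exceeding $\min\{A,qm/(C\ell^2)\}$. For each bit position $i$, partition the actions into equal buckets according to their first $\log_2W$ bits and their $i$-th bit. This gives at most $2W\log_2A$ buckets per cell.

Use $q$ phases of $NH$ draws, and divide the buckets evenly among the phases. In each phase, count the draws that fall in its buckets. For each cell and each $i$, retain the largest count so far and the $i$-th bit of its bucket. These bits form the output action, unless the cell occurs in $\mathcal D^{\rm E}$, in which case we copy the expert. The memory per cell is $O((W/q+1)\ell^2)\le m$.

Fix a cell that the expert visits with probability $p$, and fix $i$. The wrong buckets have a common mean count, which is at most $Np/W$. The mean of the expert's bucket is larger by $\alpha Np$.

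A count $X$ with mean $\nu$ arises from two binomial stages, data collection and resampling. Hence, for $|t|\le1$,
$$
\mathbb Ee^{tX}\le\exp\big(\nu(e^{e^t-1}-1)\big)\le\exp\big(\nu(t+4t^2)\big).
$$
It follows that $\mathbb P(|X-\nu|\ge r)\le2\exp(-\min\{r^2/(16\nu),r/2\})$. Take $r=\alpha Np/2$ and a union bound over the buckets. The cell is decoded correctly with probability at least $1-1/N$ whenever
$$
p\ge p_*:=\frac{C\ell}{N\min\{\alpha,\alpha^2W\}}.
$$
By (1), the gap is at most $H^2(Sp_*+1/N)$. The condition on $A$ gives $N\min\{\alpha,\alpha^2W\}\gtrsim\min\{\alpha N,\alpha^2mT\}/\ell^2$. Combining this with the bounds $SH^2/(n+1)$ and $H$ proves the theorem. ∎

## Appendix B: Proof of Results in Section 5

### B.1 Proof of Theorem 3

On the absorbing family, Lemmas 2 and 3 give a gap of order at least
$$
\frac{KH}{n+K+\alpha^2TM/K}\gtrsim\min\left\{H,\ \frac{SH}{n+\alpha^2mTH}\right\}.
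$$
The reset instance of Proposition 1 supplies the other term. The larger of the two bounds is $\gtrsim R_{\rm traj}$. ∎

### B.2 Proof of Theorem 4

Let $W$ be the largest power of two not exceeding $\min\{A/2,m/(C\ell)\}$. The memory used is $O(SHW\ell)\le M$. Put $N_1=\lfloor N/2\rfloor$, $\lambda=2\sqrt{H\log N}$ and $u=32\lambda/H$. The condition on $H$ ensures $u\le1$.

**Noisy trajectories.** Given the table $z$ and its own states, a noisy trajectory's score is a sum of $H$ independent fair signs. By Hoeffding's inequality it is accepted with probability at most $N^{-2}$. So with probability at least $1-1/N$, none is accepted.

**Votes in one cell.** Fix a cell with expert visit probability $p$. Among the first $N_1$ trajectories, let $k$ count its clean visits. Let $k'$ count its noisy visits whose action is in the expert's group. Call the cell *good* if it occurs in $\mathcal D^{\rm E}$, or if $k\ge1$ and $k^2\ge u^2k'$.

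Write $\nu=\alpha N_1p$ and $p_0=24u^2/(\alpha^2N_1W)$. Chernoff's bound gives $\mathbb P(k<\nu/2)\le e^{-\nu/8}$. If $p\ge p_0$, then $\nu^2/(4u^2)\ge6\,\mathbb Ek'$, so $\mathbb P(k'\ge\nu^2/(4u^2))\le2^{-\nu^2/4}$. For every $p$, therefore,
$$
p\,\mathbb P(\text{not good})\le p_0+p\big(e^{-\nu/8}+2^{-\nu^2/4}\big)\lesssim p_0+\frac1{\alpha N}.
$$
Thus a given step of a fresh expert trajectory is not good with probability $\lesssim\zeta$, where
$$
\zeta=S\min\left\{\frac1{n+1},\ \frac1{\alpha N}+\frac{\log N}{\alpha^2NWH}\right\}.
$$
By Markov's inequality, fewer than half of its steps are good with probability $\lesssim\zeta$.

**Clean trajectories.** Condition on the fresh trajectory, on $\mathcal D^{\rm E}$, and on the states, flags and action groups in the first half. The $H$ terms of the score are now independent signs. A term equals $1$ if its cell occurs in $\mathcal D^{\rm E}$. Otherwise its mean is $\mathbb P(-k<X\le k)\ge0$, where $X$ is a sum of $k'$ fair signs.

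In a good cell this mean is at least $u/8$. Indeed, it is at least $\mathbb P(|X|\le k)/2$, and Chebyshev's inequality gives $\mathbb P(|X|\le2\sqrt{k'})\ge3/4$. This settles the case $k\ge2\sqrt{k'}$.

In the other case, consider the integers with the parity of $k'$. At least $k$ of them lie in $[-k,k]$, and at most $3\sqrt{k'}$ lie in $[-2\sqrt{k'},2\sqrt{k'}]$. Their probabilities decrease with absolute value. Hence $\mathbb P(|X|\le k)\ge k/(4\sqrt{k'})\ge u/4$, as required.

With at least $H/2$ good steps, the mean score is at least $uH/16=2\lambda$. Rejection then has probability at most $N^{-2}$. Altogether, a fresh expert trajectory is rejected with probability $\lesssim\zeta+N^{-2}$.

**Cloning.** Given $z$, let $v_{h,s}$ be the probability that an expert trajectory is accepted and visits $(h,s)$. Consider the event that a fresh one is accepted but visits a cell missed by all accepted clean trajectories. Its probability is at most
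$$
\sum_{h,s}v_{h,s}(1-\alpha v_{h,s})^{N/2}\le\frac{2SH}{\alpha N}.
$$
By (1), the gap is $\lesssim H\zeta+SH^2/(\alpha N)$. It is also at most $SH^2/(n+1)$, and so it is
$$
\lesssim\frac{SH^2}{n+\alpha N}+\frac{SH}{n+\alpha^2NWH/\log N}.
$$
If $A\ge m$ or $W<A/2$, then $W\gtrsim m/\ell$ and the claim follows. Otherwise $W=A/2\ge1/(2\alpha)$, and the first term dominates. ∎

## Appendix C: Proof of Results in Section 6

Information is measured in nats. Write $\operatorname{Hel}(P,Q)=\frac12\|\sqrt P-\sqrt Q\|_2^2$. We use the standard bounds $\operatorname{Hel}\le\operatorname{KL}/2$ and $\operatorname{TV}\le\sqrt{2\operatorname{Hel}}$.

### C.1 Proof of Lemma 1

Let $Q$ be the law of the protocol when the inputs are i.i.d. from $\mu$. Given the inputs, the probability of a partial transcript $\sigma$ is a product of one factor per player. We can therefore write it as
$$
Q(\sigma)\prod_if_i(\sigma,y_i),\qquad\mathbb E_{y\sim\mu}f_i(\sigma,y)=1.\tag{3}
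$$
Under both $Q$ and $P^{(i)}(\cdot\mid x)$, the inputs remain independent given $\sigma$, and $y_i$ has posterior $f_i(\sigma,\cdot)\mu$.

Let $\delta(\sigma)$ be the mutual information under $Q$, given $\sigma$, between the next message and its speaker's input. Let $F_i(\tau)$ be the sum of $\delta(\sigma)$ over the prefixes of $\tau$ at which player $i$ speaks next. The posteriors of $y_i$ agree under the two laws, so the chain rule gives
$$
I_i(x)=\mathbb E_{P^{(i)}}[F_i(\tau)\mid x].\tag{4}
$$

**Step 1: stop the protocol.** Fix $\theta\in(0,1]$. Stop, before the next message is sent, at the first $\sigma$ with $\sum_{\sigma'\preceq\sigma}\delta(\sigma')>\theta$. Let $\mathcal B$ be the set of these stopping prefixes. Let $\tau'$ be the stopped transcript, which equals $\tau$ if no stop occurs. The chain rule gives
$$
\sum_iI_Q(y_i;\tau')\le\theta.\tag{5}
$$

**Step 2: the stopped transcript reveals little.** Fix $x$. For $J\subseteq[k]$, let $Q_J$ be the law of $\tau'$ when the players in $J$ hold $x$ and the others hold independent draws. We use Jayram's inequality,
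$$
\operatorname{Hel}(Q_\emptyset,Q_{[k]})\le4\sum_i\operatorname{Hel}(Q_\emptyset,Q_{\{i\}}),\tag{6}
$$
and recall its proof. By (3), $\operatorname{Hel}(Q_J,Q_{J'})=\operatorname{Hel}(Q_\emptyset,Q_{J\cup J'})$ for disjoint $J,J'$. Euclidean vectors satisfy
$$
\sum_{1\le i<j\le r}\|v_i-v_j\|^2\le r\sum_{i=1}^r\|v_i-v_0\|^2.
$$
Take $r$ disjoint sets, with $r$ even, and average over perfect matchings. Some way of merging them in pairs increases $\sum_J\operatorname{Hel}(Q_\emptyset,Q_J)$ by a factor of at most $r/(r-1)$. Start from singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$, we obtain (6).

Average (6) over $x$ and use (5). The mean of its left side is at most $2\theta$, so
$$
\operatorname{TV}\big(P(x,\tau'),\ \mu\otimes Q(\tau')\big)\le2\sqrt\theta.\tag{7}
$$

**Step 3: stopping is unlikely.** Put $\Lambda(\sigma,x)=\prod_if_i(\sigma,x)$. The left side of (7) equals $\mathbb E_{\mu\otimes Q}(1-\Lambda(\tau',x))_+$. Call $\sigma$ *typical* if $\mu\{x:\Lambda(\sigma,x)<1/4\}\le1/4$. Two applications of Markov's inequality give
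$$
Q(\tau'\text{ is not typical})\le4\cdot\tfrac43\cdot2\sqrt\theta\le11\sqrt\theta.
$$

Let $\sigma$ be typical. Each of $f_i(\sigma,\cdot)$ and $f_{i+1}(\sigma,\cdot)$ exceeds $4$ on a set of measure at most $1/4$, where we set $f_{k+1}=1$. So on a set of measure at least $1/4$, the product of the other factors is at least $1/64$. For every $i$, it follows that
$$
P^{(i)}(\sigma)=Q(\sigma)\,\mathbb E_x\prod_{j\notin\{i,i+1\}}f_j(\sigma,x)\ge\frac{Q(\sigma)}{256}.
$$

For $\sigma\in\mathcal B$, let $F_i(\sigma)$ be player $i$'s share of $\sum_{\sigma'\preceq\sigma}\delta(\sigma')$. Then $\sum_i\min\{1,F_i(\sigma)\}\ge\theta$. Every complete transcript $\tau$ extending $\sigma$ has $F_i(\tau)\ge F_i(\sigma)$. Since $\mathcal B$ is prefix-free, (4) and Jensen's inequality yield
$$
\Gamma\ge\sum_i\sum_{\sigma\in\mathcal B}P^{(i)}(\sigma)\min\{1,F_i(\sigma)\}
\ge\frac{\theta}{256}\,Q(\tau'\in\mathcal B,\ \tau'\text{ typical}).
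$$
Hence $Q(\tau'\in\mathcal B)\le256\Gamma/\theta+11\sqrt\theta$.

Finally, couple the two laws in (7) optimally. If they agree and no stop occurs, the full transcripts agree. Therefore
$$
\operatorname{dep}(x;\tau)\le13\sqrt\theta+256\Gamma/\theta.
$$
For $0<\Gamma\le1$, take $\theta=\Gamma^{2/3}$. For $\Gamma=0$, let $\theta\to0$. For $\Gamma>1$ the claim is trivial. ∎

### C.2 Proof of Theorem 5

Let $\omega=(\omega_1,\dots,\omega_L)$ be the types. Let $U_t$ collect the $q$ memory states reached just after position $t$, one from each pass. For fixed $(x,\omega)$ the items are independent. Under this conditional law, define for $j\le t$
$$
I_{j,t}(x,\omega)=I(Z_j;U_t\mid Z_{<j},Z_{>t})=I(Z_j;U_t,Z_{<j},Z_{>t}).
$$
The chain rule gives
$$
\sum_{j\le t}I_{j,t}=I(Z_{\le t};U_t\mid Z_{>t})\le qM.\tag{8}
$$
Since $U_{t+1}$ is a function of $(U_t,Z_{t+1})$, data processing shows that $I_{j,t}$ is nonincreasing in $t$.

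**Step 1: one protocol per needle.** Fix $c$. Condition on $\omega$ and on the other needles, which are independent of $x_c$. Let $j_1<\dots<j_k$ be the positions of type $(c,+)$, and set $j_{k+1}=L+1$. If $k=0$, then $U$ is independent of $x_c$.

Otherwise, give player $i$ the positions $j_i,\dots,j_{i+1}-1$. Its input is the label at $j_i$, and its other items are private randomness. A player without an input holds the positions before $j_1$. In each pass, each player broadcasts the memory state at the end of its block. The transcript $\tau$ then contains $U$.

Let $\Gamma_c$ be the quantity in Lemma 1 for this protocol, with $\Gamma_c=0$ if $k=0$. Convexity of total variation and Jensen's inequality give
$$
\operatorname{dep}(x_c;U)\le270\,(\mathbb E\Gamma_c)^{1/3}.\tag{9}
$$

Under $P^{(i)}$, the stream has type sequence $\omega^{(i)}$, obtained by changing positions $j_i$ and $j_{i+1}$ to $(c,-)$. Only $j_k$ changes when $i=k$. With $j=j_i$ and $t=j_{i+1}-1$, the transcript is a function of $(U_t,Z_{<j},Z_{>t})$. Thus
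$$
I_i(x_c)\le I_{j_i,\,j_{i+1}-1}(x,\omega^{(i)}).
$$

**Step 2: change the types.** The types are i.i.d., and $p_c^+\le\kappa p_c^-$. So replacing one specified $(c,+)$ by $(c,-)$ inside an expectation costs a factor of at most $\kappa$. We also drop the requirement that the two planted positions be consecutive. Summing over $c$ gives
$$
\sum_c\mathbb E\Gamma_c\le
\kappa^2\,\mathbb E\sum_{j\text{ decoy}}\ \sum_{t>j:\,\omega_t=\omega_j}\min\{1,I_{j,t-1}\}
+\kappa\,\mathbb E\sum_jI_{j,L}.\tag{10}
$$
All terms now refer to the same random $(x,\omega)$. By (8), the last term is at most $\kappa qM$.

**Step 3: sum over pairs of decoys.** Put $w=1/(2e\beta)$. For a decoy position $j$, let $t_1<t_2<\cdots$ be the later positions of the same type. Call $t_r$ *early* if $t_r-j\le rw$. Given $\omega_j$, this has probability at most $(rw\beta)^r/r!\le2^{-r}$. The expected number of decoy positions is at most $LD\beta$. Hence early positions contribute at most $LD\beta$ to the expected double sum in (10).

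For the other positions, define $\varphi_j(v)=I_{j,j+\lfloor v\rfloor}$ for $v\ge0$, with value zero beyond the end of the stream. This function is nonincreasing. If $t_r$ is not early, then $t_r-1\ge j+\lfloor rw\rfloor$, and so $I_{j,t_r-1}\le\varphi_j(rw)$. These positions contribute at most
$$
\sum_j\sum_{r\ge1}\varphi_j(rw)\le\frac1w\sum_j\int_0^\infty\varphi_j(v)\,dv
=\frac1w\sum_t\sum_{j\le t}I_{j,t}\le2e\beta LqM,
$$
where the last step is (8). Since $D\le qM$,
$$
\sum_c\mathbb E\Gamma_c\le\kappa^2\beta L(D+2eqM)+\kappa qM\le7\kappa(\kappa\beta L+1)qM.
$$
Sum (9) over $c$ and apply Hölder's inequality. The theorem follows because $270\cdot7^{1/3}<520$. ∎
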